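# Optimal Estimation of the Multi-Class Bayes Error Rate under Bounded Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error rate of an $M$-class task can be estimated at rate $n^{-1/2}$ from $n$ clean soft labels. Additive label noise makes the usual estimator inconsistent, and the repairs of Jeong, Cardone and Dytso (2023) need either repeated features or the identity of the most likely class. We ask how accurately the Bayes error rate can be estimated from the noisy labels alone when the noise is bounded, and we determine the minimax rate for every $M\ge3$. For uniform noise it is $(n\ln^2n)^{-1/M}$. If the noise density is regular and vanishes like $u^{\gamma-1}$ at distance $u$ from the ends of its support, with $\gamma>1$, the rate is $n^{-1/(M\gamma)}$. This second rate is attained by a tuning-free estimator that knows nothing about the noise. Our estimators exploit the fact that a soft label sums to one, and we prove that every method that ignores this fact is polynomially slower.

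## 1 Introduction

The Bayes error rate (BER) is the smallest misclassification probability that a classifier can reach on a given task. An estimate of it tells us how much room for improvement is left on a benchmark.

Ishida et al. [10] observed that, for two classes, the BER is an average of a simple function of the soft labels. Jeong, Cardone and Dytso [11] extended this to $M$ classes. Their estimator $\psi_{\rm soft}$ averages $1-\max_jy_j$ over the dataset and converges at rate $n^{-1/2}$. They showed that it is inconsistent when i.i.d. noise is added to the entries of the labels, and their first example is uniform noise. They also analyzed two remedies. The estimator $\psi_{\rm DN}$ averages labels that share a feature, and $\psi_{\rm genie}$ is told the most likely class of each sample.

Neither remedy applies to a dataset with one noisy label per item and no side information. There, $\psi_{\rm DN}$ coincides with $\psi_{\rm soft}$. This leads to our question: *under uniform noise, or other bounded noise, how accurately do the noisy labels alone determine the BER?*

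The answer depends on a special property of soft labels. Their entries sum to one, so the sum of a noisy label reveals the sum of its noise entries. If that sum is close to its smallest possible value, then every noise entry is close to the lower end of its support, and the label is almost clean up to a common shift. Selecting such labels introduces no bias, because the sum is independent of the clean label. These labels are rare, but they are needed only for small corrections near ties between classes.

**Contributions.** Section 2 states the minimax rates. In Section 3 we construct an estimator with error $O(n^{-1/(M\gamma)})$ that uses no knowledge of the noise. We also give a sorting-based estimator that has the same rate in probability when $M\gamma>4$. In Section 4 we treat known noise densities with a jump, such as the uniform one. Here logarithmically many noise levels are equally informative, and combining them improves the rate to $(n\ln^2n)^{-1/M}$. Section 5 gives matching lower bounds. To our knowledge, no polynomial rate was previously known for this problem. Appendix A discusses earlier work and the origins of our tools.

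**Notation.** Vectors are bold, $[M]=\{1,\dots,M\}$, $\mathbf 1$ is the all-ones vector, and $\mathbf e_i$ is the $i$-th basis vector. The imaginary unit is $\mathrm i$. The positive constants $c,C$ may change from line to line. They depend on $M$ and on the noise law, but not on $n$ or on the label distribution. We write $x\asymp y$ when $cy\le x\le Cy$. All bounds are for $n$ large enough, depending on the same quantities.

## 2 Problem formulation

A soft label $\mathbf Y$ is the vector of posterior class probabilities of a random feature. It has an arbitrary unknown law $P$ on the simplex $\mathcal Y=\{\mathbf y\in[0,1]^M:\sum_jy_j=1\}$, and the BER is
$$P_e=1-\mathbb E\big[\max_jY_j\big].$$
As in [11, Section 4.1], we observe $n$ independent copies $\tilde{\mathbf Y}_1,\dots,\tilde{\mathbf Y}_n$ of $\tilde{\mathbf Y}=\mathbf Y+\mathbf Z$. The entries of $\mathbf Z$ are i.i.d. copies of a variable $Z$, and are independent of $\mathbf Y$. The statistic
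$$S=\sum_j\tilde Y_j-1=\sum_jZ_j$$
is observed, and $S_i$ denotes its value on sample $i$. We write $L(z)=\mathbb E[e^{-zZ}]$.

**Definition 1 (Edge order).** The noise has edge order $\gamma\ge1$ if it has a density $f$ supported on a bounded interval $[a,b]$ such that:

1. (Edges): $f(z)\ge c\min\{z-a,b-z\}^{\gamma-1}$ on $(a,b)$, and $f(a+u)/u^{\gamma-1}$ has a finite limit as $u\downarrow0$;
2. (Regularity): $|\mathbb E[e^{\mathrm i\xi Z}]|\le C|\xi|^{-\gamma}$ for real $\xi$. When $\gamma=1$, we require $f$ to have bounded variation, which implies this bound.

**Example 1.** Uniform noise and truncated Gaussian noise have edge order $1$. A sum of $m$ i.i.d. uniform variables has edge order $m$.

**Example 2.** If $g$ is positive and $C^\infty$ on $[a,b]$, then a density of the form $(z-a)^{\gamma-1}(b-z)^{\gamma-1}g(z)$ has edge order $\gamma$. The Fourier bound is classical [5, Section 2.8].

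**Definition 2 (Minimax risk).** For a fixed noise law, let
$$R_n=\inf_\psi\sup_P\big(\mathbb E[(\psi-P_e)^2]\big)^{1/2},$$
where $\psi$ ranges over all functions of the noisy labels and may depend on the noise law.

Our main result combines Theorems 2, 3 and 4 below.

**Theorem 1.** *Let $M\ge3$, and let the noise have edge order $\gamma$. Then $R_n\asymp r_n$, where*
$$r_n=\begin{cases}(n\ln^2n)^{-1/M}&\text{if }\gamma=1,\\ n^{-1/(M\gamma)}&\text{if }\gamma>1.\end{cases}$$
*A single estimator, which does not depend on the noise law, attains this rate for all $\gamma>1$.*

For two classes and uniform noise, the rate $n^{-1/2}$ is attainable (Theorem 3). The loss of the parametric rate under uniform noise is therefore a multi-class phenomenon.

## 3 BER estimation with unknown noise

We favor labels with a small sum by giving them the weight $e^{-TS}=\prod_je^{-TZ_j}$. This weight keeps the noise entries independent. For $\mathbf k\in\mathbb Z^M$,
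$$\mathbb E\big[e^{-TS+\mathrm i\langle\mathbf k,\tilde{\mathbf Y}\rangle}\big]=\mathbb E\big[e^{\mathrm i\langle\mathbf k,\mathbf Y\rangle}\big]\prod_jL(T-\mathrm ik_j),\qquad\mathbb E[e^{-zS}]=L(z)^M.\tag{1}$$
The second identity lets us learn $L$ from the data. We use the weight $e^{-TS}$ for the part of the maximum function that varies at scale $1/T$.

To define these parts, extend $m(\mathbf x)=\max_j|x_j|$ periodically from $[-\pi,\pi]^M$. Let $m_T$ be its convolution, in each coordinate, with a Jackson kernel. This kernel is a probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $T$ and has first absolute moment $O(1/T)$. Hence $\|m_T-m\|_\infty\le C/T$.

Let $T_1$ and $T_2$ be the smallest powers of two that are at least $\ln n$ and $\sqrt n$, respectively. Put $g_{T_1}=m_{T_1}$, and $g_T=m_T-m_{T/2}$ for the powers of two $T_1<T\le T_2$. Write $g_T(\mathbf x)=\sum_{\|\mathbf k\|_\infty\le T}c_{T,\mathbf k}e^{\mathrm i\langle\mathbf k,\mathbf x\rangle}$.

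**Definition 3 (Tilted estimator).** On the segment $z=T-\mathrm ix$, $|x|\le T$, let $\hat L(z)$ be the continuous $M$-th root of $\frac1n\sum_ie^{-zS_i}$ that is positive at $z=T$. Let $\hat\theta_T$ be the real part of
$$\sum_{\mathbf k}c_{T,\mathbf k}\,\frac{\frac1n\sum_ie^{-TS_i+\mathrm i\langle\mathbf k,\tilde{\mathbf Y}_i\rangle}}{\prod_j\hat L(T-\mathrm ik_j)},\tag{2}$$
clipped to $[-\|g_T\|_\infty,\|g_T\|_\infty]$. Set $\hat\theta_T=0$ if $\sum_ie^{-zS_i}$ has a zero on the segment. The tilted estimator is $\psi_{\rm tilt}=1-\sum_T\hat\theta_T$.

The following theorem (proof in Appendix B.1) needs only a condition on the lower edge of the noise.

**Theorem 2.** *Suppose that $Z\ge a$ and $\Pr(Z\le a+u)\sim c_0u^\gamma$ as $u\downarrow0$, for some $a\in\mathbb R$, $c_0>0$ and $\gamma>2/M$. Then*
$$\sup_P\big(\mathbb E[(\psi_{\rm tilt}-P_e)^2]\big)^{1/2}\le Cn^{-1/(M\gamma)}.$$

The noise need not have mean zero, a density or an upper bound. The estimator adapts to $\gamma$ through the clipping: a level with too few useful labels contributes an error of at most $C/T$.

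### 3.1 An estimator based on sorting

The sum in (2) has about $(2T)^M$ terms. When $M\gamma>4$, the deconvolution can be omitted altogether. Let $F_s(\mathbf y)=s\ln\sum_je^{y_j/s}$ be the soft maximum, and let $\bar{\mathbf Y}_i=\tilde{\mathbf Y}_i-(S_i/M)\mathbf 1$ be the recentered labels.

**Definition 4 (Sorting estimator).** Let $A_l(g)$ be the average of $g(\bar{\mathbf Y}_i)$ over the $2^l$ samples with the smallest $S_i$. Let $h$ be the gap between the two smallest values of $S_i$. With $s_l=h2^{l/2}/(l+1)^2$ and $l^*=\lfloor\log_2n\rfloor$, define
$$\psi_{\rm sort}=1-A_{l^*}(F_{s_{l^*}})-\sum_{l=0}^{l^*-1}A_l(F_{s_l}-F_{s_{l+1}}).$$

This estimator takes $O(nM+n\ln n)$ operations. Its rate is given next (proof in Appendix B.2).

**Proposition 1.** *If the noise has edge order $\gamma$ and $M\gamma>4$, then $n^{1/(M\gamma)}(\psi_{\rm sort}-P_e)$ is bounded in probability, uniformly in $P$.*

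The quantity $n^{-1/(M\gamma)}$ is the order of the noise left in the single recentered label with the smallest sum. The BER of the whole population is thus estimated as accurately as that one label.

## 4 BER estimation with uniform noise and other jumps

We now assume that the noise law is known and has edge order $1$. After subtracting $a$ from every entry, we may take $a=0$.

The first ingredient is a formula for the maximum on the simplex. Define
$$\boldsymbol\tau^i(t)=t\mathbf 1+(1-Mt)\mathbf e_i.$$
The entries of this vector sum to one, and all classes other than $i$ are tied. Call a pair $(i,B)$, with $i\in[M]$ and $B\subset[M]$, *admissible* if either $|B|\le M-2$, or $|B|=M-1$ and $i\in B$. The next two lemmas are proved in Appendix B.3.

**Lemma 1.** *There are integers $\alpha_{i,B}$, depending only on $M$, such that for all $\mathbf y\in\mathcal Y$,*
$$1-\max_jy_j=\sum_{(i,B)\ \mathrm{admissible}}\alpha_{i,B}\int_{1/M}^1\prod_{j\in B}\mathbb 1\{y_j\le\tau^i_j(t)\}\,dt.$$

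The second ingredient inverts the weighted noise in one coordinate. For $h>0$, let $H$ equal $1$ on $(-\infty,0]$, equal $0$ on $[h,\infty)$, and be linear in between.

**Lemma 2.** *There are $\lambda_0>0$ and a finite measure $\nu$, depending only on $f$, with the following property. For all $\lambda\ge\lambda_0$ we have $L(\lambda)\ge c/\lambda$, and for all $h>0$ there is a function $q_\lambda$ such that*
$$\mathbb E[e^{-\lambda Z}q_\lambda(x+Z)]=H(x),\qquad|q_\lambda(x)|\le C\lambda+\frac1h\int\mathbb 1\{0\le x+s\le h\}\,\nu(ds).$$

For uniform noise on $[0,b]$, this function is $q_\lambda(x)=b\sum_{r\ge0}e^{-\lambda rb}(\lambda H-H')(x+rb)$.

**Definition 5 (Jump estimator).** Given $h>0$ and $J\in\mathbb N$, let
$$G_{i,B}=\frac1J\sum_{\lambda\in\{\lambda_0,2\lambda_0,\dots,2^{J-1}\lambda_0\}}\frac{e^{-\lambda S}}{L(\lambda)^{M-|B|}}\int_{1/M}^1\prod_{j\in B}q_\lambda\big(\tilde Y_j-\tau^i_j(t)\big)\,dt.$$
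The estimator $\psi_{\rm jump}$ is the sample mean of $\sum\alpha_{i,B}G_{i,B}$, where the sum is over admissible pairs.

Its performance is as follows (proof in Appendix B.4).

**Theorem 3.** *Let the noise have edge order $1$. In both cases below, the root mean squared error of $\psi_{\rm jump}$ is at most $Ch$ for every $P$.*

1. (Multi-class): *$M\ge3$, $h=(n\ln^2n)^{-1/M}$, and $J$ is the largest integer with $2^{J-1}\lambda_0\le h^{-1/3}$;*
2. (Binary): *$M=2$, $h=n^{-1/2}$ and $J=1$.*

Averaging $J$ nearly uncorrelated statistics would normally divide the variance by $J$. Here the worst-case variance is divided by $J^2$. This is the purpose of the condition $i\in B$. It ensures that a given label can make the leading term large at only a few of the $J$ scales.

**Remark 1.** All our upper bounds also hold under the permutation noise of [11], provided that the permutations are independent of $\mathbf Z$. A permuted soft label is still in $\mathcal Y$ and has the same maximum.

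## 5 Lower bounds

The next theorem (proof in Appendix B.5) shows that the rates $r_n$ cannot be improved.

**Theorem 4.** *Let $M\ge3$, and let the noise have edge order $\gamma$. For every estimator $\psi$, possibly depending on the noise law, there is a task for which*
$$\Pr(|\psi-P_e|\ge cr_n)\ge1/4.$$
*This remains true if $\psi$ also observes the features and the feature set is required to have at most $4n^2$ elements.*

In the hard tasks, $M-1$ classes are nearly tied for the largest posterior probability. The last class is free to absorb changes in their common value.

We finally measure the benefit of the simplex constraint (proof in Appendix B.6).

**Proposition 2.** *Let $M\ge2$, and let the noise have edge order $\gamma$. If $P$ may be any law on $[0,1]^M$, then the minimax risk for estimating $\mathbb E[\max_jY_j]$ is at least $cn^{-1/(M(2\gamma-1)+1)}$.*

Since $M(2\gamma-1)+1>M\gamma$, no deconvolution guarantee that holds for general bounded vectors can give the rates of Theorem 1.

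## 6 Conclusion

Bounded additive noise does not prevent BER estimation from a single label per item. We found the exact minimax rate for every $M\ge3$ and every edge order $\gamma\ge1$. For $\gamma>1$, not knowing the noise costs only a constant factor. For $\gamma=1$, it costs at most a factor $(\ln n)^{2/M}$, and we do not know whether this loss is necessary.

Our results are for fixed $M$, and we have not tracked how the constants depend on it. We have also not determined the optimal rates for unbounded densities ($\gamma<1$), or for $M=2$ with $\gamma>1$. Since the hard tasks involve many tied classes, it would be useful to find estimators that adapt to the number of classes that actually compete.

# Appendices

## A Related work

**BER estimation from imperfect soft labels.** The consistent estimators for additive noise in [10, 11] use repeated labels or the most likely class. Ushio et al. [16] treat binary soft labels distorted by an increasing function, using an additional hard label for each item. When noise of variance $\sigma^2$ is also present, their bound is $O(\sigma+n^{-1/3})$, which does not tend to zero. Their approach is extended to other performance measures in [17].

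**Deconvolution.** The link between rates and the decay of the noise characteristic function is classical [6]. Under Gaussian noise, the mean absolute value, which corresponds to the binary BER, can be estimated only at a logarithmic rate [2]. Wasserstein deconvolution [4, 14] controls all Lipschitz functionals, but Proposition 2 limits any such result that does not use the simplex constraint. Identification of an unknown noise law from multivariate data goes back to Kotlarski [12]. See [7] for a general theory and [3] for signals on a sphere.

**Origins of the tools.** Laplace inversion along a vertical line is used in [1] to avoid the zeros of a characteristic function. In our setting, moving that line reweights the noise without changing the law of $\mathbf Y$, so we can move it a distance comparable to the frequency. Taking a root of an empirical transform is used for aggregated data in [13]. Estimating small corrections from few accurate samples is the idea of multilevel Monte Carlo [8]. Lemma 2 is a weighted version of the inversion formulas for uniform noise [9] and for densities with a jump [18]. The lower bounds use Le Cam's two-point method [15].

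## B Proofs and auxiliary results

### B.1 Proof of Theorem 2

*Proof.* Replacing $Z$ by $Z-a$ multiplies the numerator and the denominator in (2) by the same factor $\prod_je^{a(T-\mathrm ik_j)}$. We may therefore assume that $a=0$.

For $w=1-\mathrm ix$ with $|x|\le1$, integration by parts gives
$$T^\gamma L(Tw)=w\int_0^\infty e^{-wv}\,T^\gamma\Pr(Z\le v/T)\,dv\longrightarrow c_0\Gamma(\gamma+1)w^{-\gamma}$$
as $T\to\infty$. The convergence is uniform in $x$ by dominated convergence, since $\Pr(Z\le u)\le Cu^\gamma$ for all $u>0$.

Put $\ell(x)=L(T-\mathrm iTx)/L(T)$. For $T\ge T_1$ and $|x|\le1$, we obtain
$$L(T)\ge cT^{-\gamma},\qquad c\le|\ell(x)|\le1,\qquad|\ell'(x)|\le\frac{\mathbb E[TZe^{-TZ}]}{L(T)}\le\frac{L(T/2)}{L(T)}\le C.\tag{3}$$

Let $\hat\ell(x)=\hat L(T-\mathrm iTx)/L(T)$ and $W_i=e^{-TS_i}/L(T)^M$. The function $\hat\ell^M(x)=\frac1n\sum_iW_ie^{\mathrm iTxS_i}$ is defined even when its root is not, and its mean is $\ell^M(x)$. Let $D=\|\hat\ell^M-\ell^M\|_{H^1}$, where $\|\mu\|_{H^1}^2=\int_{-1}^1(|\mu|^2+|\mu'|^2)$. Since $(1+v^2)e^{-v}\le1$ for $v\ge0$,
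$$\mathbb E\big[W_1^2(1+T^2S_1^2)\big]\le L(T)^{-M}\le CT^{M\gamma},\qquad\text{so}\qquad\mathbb E[D^2]\le CT^{M\gamma}/n.\tag{4}$$

The $H^1$ norm controls the supremum norm. Hence, by (3), there is a constant $\delta_0>0$ such that $|\hat\ell^M/\ell^M-1|\le1/2$ on the event $\{D\le\delta_0\}$. On this event $\hat\ell=\ell\cdot(\hat\ell^M/\ell^M)^{1/M}$ with the principal root, and the chain rule gives
$$\|1/\hat\ell-1/\ell\|_{H^1}\le CD.\tag{5}$$

Any $\mu\in H^1[-1,1]$ extends to $H^1(\mathbb R)$ with a comparable norm. By Plancherel's theorem and the Cauchy–Schwarz inequality, $\mu(x)=\int e^{\mathrm ixs}\kappa(s)\,ds$ with $\|\kappa\|_1\le C\|\mu\|_{H^1}$. Multiplying the coefficients of a trigonometric polynomial of degree at most $T$ by $\mu(k_j/T)$ amounts to integrating its translates against $\kappa$. This increases its supremum norm by a factor of at most $C\|\mu\|_{H^1}$.

Define
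$$Q(\mathbf x)=\sum_{\mathbf k}\frac{c_{T,\mathbf k}e^{\mathrm i\langle\mathbf k,\mathbf x\rangle}}{\prod_j\ell(k_j/T)},$$
and define $\hat Q$ in the same way with $\hat\ell$. Applying the multiplier bound one coordinate at a time, with (3) and (5), gives $\|Q\|_\infty\le C\|g_T\|_\infty$. On $\{D\le\delta_0\}$, it also gives $\|\hat Q-Q\|_\infty\le CD\|g_T\|_\infty$.

Expression (2) equals $\frac1n\sum_iW_i\hat Q(\tilde{\mathbf Y}_i)$. Its error has three sources.

- By (1), the average $\frac1n\sum_iW_iQ(\tilde{\mathbf Y}_i)$ has mean $\mathbb E[g_T(\mathbf Y)]$. By (4), its variance is at most $C\|g_T\|_\infty^2T^{M\gamma}/n$.
- On $\{D\le\delta_0\}$ we have $\frac1n\sum_iW_i=\hat\ell^M(0)\le3/2$. Replacing $Q$ by $\hat Q$ then changes the average by at most $CD\|g_T\|_\infty$.
- The event $\{D>\delta_0\}$ has probability at most $CT^{M\gamma}/n$.

Taking the real part and clipping cannot increase the error, and the final error is always at most $2\|g_T\|_\infty$. Therefore
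$$\big\|\hat\theta_T-\mathbb E[g_T(\mathbf Y)]\big\|_{L^2}\le C\|g_T\|_\infty\min\big\{1,\sqrt{T^{M\gamma}/n}\big\}.$$

We have $\|g_{T_1}\|_\infty\le C$, and $\|g_T\|_\infty\le C/T$ for $T>T_1$. Also, $\sum_Tg_T=m_{T_2}$ is within $C/\sqrt n$ of the maximum on $\mathcal Y$. Summing over the powers of two gives
$$\|\psi_{\rm tilt}-P_e\|_{L^2}\le\frac{C(\ln n)^{M\gamma/2}}{\sqrt n}+C\sum_T\frac1T\min\Big\{1,\frac{T^{M\gamma/2}}{\sqrt n}\Big\}.$$
Since $M\gamma>2$, the terms of the sum decay geometrically on both sides of $T=n^{1/(M\gamma)}$. The right-hand side is thus at most $Cn^{-1/(M\gamma)}$. $\square$

### B.2 Proof of Proposition 1

*Proof.* The estimator is unchanged by a shift of the noise, so let $a=0$. Denote the ordered sums by $S_{(1)}\le\dots\le S_{(n)}$.

Condition on $S_1,\dots,S_n$. The samples remain independent, and $\bar{\mathbf Y}_i=\mathbf Y_i+\mathbf N_i$, where $\mathbf Y_i\sim P$ is independent of $\mathbf N_i=\mathbf Z_i-(S_i/M)\mathbf 1$. The vector $\mathbf N_i$ has conditional mean zero by exchangeability, and $\|\mathbf N_i\|_\infty\le S_i$.

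We have $0\le F_s-\max\le s\ln M$. The second derivative of $F_s$ in a direction $\mathbf v$ lies in $[0,\|\mathbf v\|_\infty^2/s]$. By Taylor's formula, the conditional mean of $F_s(\bar{\mathbf Y}_i)$ is within $S_i^2/(2s)$ of $\mathbb E[F_s(\mathbf Y)]$. Telescoping, and using $s_0=h$ and $s_{l+1}\asymp s_l$, bounds the conditional bias of $\psi_{\rm sort}$ by
$$Ch+\frac Ch\,\Xi,\qquad\Xi=\sum_{l\le l^*}(l+1)^22^{-l/2}S_{(2^l)}^2.$$

The function $F_s$ is $1$-Lipschitz in the supremum norm, and the labels are bounded. Hence the conditional standard deviation is at most
$$C2^{-l^*/2}+C\sum_ls_l2^{-l/2}\le C(n^{-1/2}+h).$$

Put $\kappa=M\gamma$. By Definition 1, $\Pr(S\le u)\sim c_1u^\kappa$ as $u\downarrow0$ for some $c_1>0$, and $\Pr(S\le u)\ge cu^\kappa$ on $[0,Mb]$. Represent the $S_{(m)}$ through uniform order statistics. The first fact shows that $n^{1/\kappa}h$ converges in law to a finite, strictly positive variable. The second, with Jensen's inequality, gives $\mathbb E[S_{(m)}^2]\le C(m/n)^{2/\kappa}$.

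Since $\kappa>4$, it follows that $\mathbb E[\Xi]\le Cn^{-2/\kappa}$. The conditional root mean squared error is therefore $O(n^{-1/\kappa})$ in probability. None of these bounds depends on $P$. $\square$

### B.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\chi_B(\boldsymbol\tau)=\prod_{j\in B}\mathbb 1\{y_j\le\tau_j\}$. If $\sum_j\tau_j\ge1$, we cannot have $y_j>\tau_j$ for every $j$. Thus
$$\sum_{B\subseteq[M]}(-1)^{|B|}\chi_B(\boldsymbol\tau)=\prod_j\mathbb 1\{y_j>\tau_j\}=0.\tag{6}$$

Since $\max_jy_j\ge1/M$, we have $1-\max_jy_j=\int_{1/M}^1\chi_{[M]}(t\mathbf 1)\,dt$. By (6), the integrand is a signed sum of the terms $\chi_B(t\mathbf 1)$ with $B\ne[M]$. Each of these equals $\chi_B(\boldsymbol\tau^i(t))$ for any $i\notin B$. The resulting pair is admissible unless $B=[M]\setminus\{i\}$.

For such a term, apply (6) at $\boldsymbol\tau^i(t)$. Both $\mathbf y$ and $\boldsymbol\tau^i(t)$ sum to one, so $\chi_{[M]}(\boldsymbol\tau^i(t))=0$ unless $\mathbf y=\boldsymbol\tau^i(t)$. This happens for at most one $t$. For all other $t$, (6) expresses $\chi_{[M]\setminus\{i\}}(\boldsymbol\tau^i(t))$ as a signed sum of admissible terms. $\square$

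*Proof of Lemma 2.* The distributional derivative of $f$ on $\mathbb R$ is $f_0\delta_0+\mu$, where $f_0=f(0+)>0$ and $\mu$ is a finite signed measure on $(0,\infty)$. Put $\mu_\lambda(dz)=e^{-\lambda z}\mu(dz)$, and choose $\lambda_0$ such that $|\mu_{\lambda_0}|$ has mass at most $f_0/2$. For $\lambda\ge\lambda_0$, we get $\lambda L(\lambda)=f_0+\mu_\lambda(\mathbb R)\ge f_0/2$.

The measure $f_0\delta_0+\mu_\lambda$ has the convolution inverse
$$\rho_\lambda=f_0^{-1}\sum_{r\ge0}(-\mu_\lambda/f_0)^{*r},\qquad\text{with}\qquad|\rho_\lambda|\le\nu:=f_0^{-1}\sum_{r\ge0}(|\mu_{\lambda_0}|/f_0)^{*r}.$$
The measure $\nu$ is finite. Integration by parts gives
$$\mathbb E\big[e^{-\lambda Z}(\lambda H-H')(x+Z)\big]=f_0H(x)+\int H(x+z)\,\mu_\lambda(dz).$$
Hence $q_\lambda(x)=\int(\lambda H-H')(x+s)\,\rho_\lambda(ds)$, with $H'=-h^{-1}\mathbb 1_{[0,h]}$, has both required properties. $\square$

### B.4 Proof of Theorem 3

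*Proof.* Fix an admissible pair, and write $G=G_{i,B}$ and $\boldsymbol\tau=\boldsymbol\tau^i$. Since $e^{-\lambda S}=\prod_je^{-\lambda Z_j}$, Lemma 2 gives
$$\mathbb E[G\mid\mathbf Y]=\int_{1/M}^1\prod_{j\in B}H(Y_j-\tau_j(t))\,dt.$$
Every $\tau_j$ is affine with slope at least one in absolute value. Each factor therefore differs from $\mathbb 1\{Y_j\le\tau_j(t)\}$ on a set of $t$ of length at most $h$. By Lemma 1, the bias of $\psi_{\rm jump}$ is at most $Ch$.

We next bound $G$. Let $\Lambda=2^{J-1}\lambda_0$. For $m\ge1$, the sum over our values of $\lambda$ satisfies $\sum_\lambda\lambda^me^{-\lambda S}\le C(S+1/\Lambda)^{-m}$. Insert the bounds of Lemma 2 in Definition 5 and expand the product. This yields
$$|G|\le\frac CJ\sum_{A\subseteq B}(S+1/\Lambda)^{-(M-|A|)}I_A.\tag{7}$$
Here $I_\emptyset=1$, and for $A\neq\emptyset$,
$$I_A=h^{1-|A|}\int\mathbb 1\{E_{A,\mathbf s}\}\,\nu^{\otimes A}(d\mathbf s),$$
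where $E_{A,\mathbf s}$ is the event that some real $t$ satisfies $0\le\tilde Y_j+s_j-\tau_j(t)\le h$ for all $j\in A$. We used that the set of such $t$ has length at most $h$.

If $M=2$ and $J=1$, then $|A|\le1$, so (7) gives $|G|\le C$. This proves the binary case.

Now let $M\ge3$. We claim that each summand in (7) has second moment at most $Ch^{2-M}$. Since $f$ is bounded, $\Pr(S\le u)\le Cu^M$. For $A=\emptyset$, a dyadic decomposition of the range of $S$ gives
$$\mathbb E[(S+1/\Lambda)^{-2M}]\le C\Lambda^M\le Ch^{-M/3}\le Ch^{2-M}.$$

For $A\ne\emptyset$, put $p=|A|$ and $m=M-p$. Condition on $\mathbf Y$, fix $\mathbf s$, and write $E=E_{A,\mathbf s}$. By Minkowski's inequality, it suffices to prove, uniformly in $\mathbf Y$ and $\mathbf s$, that
$$h^{2-2p}\,\mathbb E\big[(S+1/\Lambda)^{-2m}\mathbb 1\{E\}\big]\le Ch^{2-M}.\tag{8}$$
We use the following fact in both remaining cases. Once one noise entry indexed by $A$ is fixed, $E$ confines each of the other $p-1$ to an interval of length at most $Mh$.

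*Case $m\ge2$.* On $\{S\le u\}$, the fixed entry and the $m$ entries outside $A$ all lie in $[0,u]$. Thus $\Pr(E,\,S\le u)\le Ch^{p-1}u^{m+1}$. Summing over $u=2^l/\Lambda$, $l\ge0$, bounds the left-hand side of (8) by
$$Ch^{1-p}\Lambda^{m-1}=Ch^{2-M}(h\Lambda)^{m-1}\le Ch^{2-M}.$$

*Case $m=1$.* Now $A=B=[M]\setminus\{j\}$ for some $j$, and $i\in A$ by admissibility. Since $M\ge3$, we can choose $l\in A\setminus\{i\}$. We have $\tau_l(t)=t$ and $\tau_i(t)=1-(M-1)t$. Eliminating $t$ shows that, on $E$,
$$w\le(M-1)Z_l+Z_i\le w+Mh,\qquad w=1-Y_i-s_i-(M-1)(Y_l+s_l).$$
The number $w$ is fixed by the conditioning. Put $w_+=\max\{w,0\}$.

The noise is nonnegative, so the upper inequality gives $Z_l\le w_++Mh$. Hence $\Pr(E)\le C(w_++h)h^{M-2}$. The lower inequality gives $S\ge Z_j+w_+/M$ on $E$. Since $Z_j$ is independent of $E$ and has a bounded density,
$$\mathbb E\big[(S+1/\Lambda)^{-2}\mathbb 1\{E\}\big]\le C\,\frac{(w_++h)h^{M-2}}{w_++1/\Lambda}\le Ch^{M-2}.$$
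The last step uses $h\le1/\Lambda$. As $p=M-1$, this is (8).

We conclude that $\mathbb E[G^2]\le Ch^{2-M}/J^2$. Since $J\asymp\ln n$, the variance of $\psi_{\rm jump}$ is at most $Ch^{2-M}/(n\ln^2n)=Ch^2$. $\square$

### B.5 Proof of Theorem 4

*Proof.* Take $a=0$ and put $d=M-1\ge2$. We describe a label by its first $d$ entries $\mathbf y'$. For a function $\pi$ of $\mathbf y'$, write
$$\mathcal K\pi(\mathbf x)=\int\pi(\mathbf y')\prod_{j=1}^Mf(x_j-y_j)\,d\mathbf y',\qquad\mathbf x\in\mathbb R^M.$$
If $\pi$ is the density of the clean label, then $\mathcal K\pi$ is the density of the noisy label. We also write $S(\mathbf x)=\sum_jx_j-1$ and $\varrho(\mathbf x)=\min\{S(\mathbf x),Mb-S(\mathbf x)\}$. In this proof, hats denote Fourier transforms.

*Step 1: a profile that changes the maximum.* Let $m=\lceil\gamma\rceil$ and
$$V(\boldsymbol\eta)=\prod_{j\le d}\eta_j\prod_{i<j\le d}(\eta_i-\eta_j).$$
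The distribution $\partial_1\cdots\partial_d\max_{j\le d}v_j$ is a nonzero multiple of the length measure on the diagonal of $\mathbb R^d$. Its Fourier transform is a multiple of the surface measure on $\{\sum_j\eta_j=0\}$. Since $d\ge2$, the polynomial $V^m/\prod_j\eta_j$ does not vanish identically on that hyperplane. Hence the distribution $V(\partial)^m\max_jv_j$ is nonzero.

We can therefore choose a real $\Phi\in C_c^\infty(\mathbb R^d)$ such that $\sigma=V(\partial)^m\Phi$ satisfies
$$\beta:=\int\sigma(\mathbf v)\max_jv_j\,d\mathbf v\ne0.$$
After rescaling, $\sigma$ is supported in $[-1,1]^d$ and $\|\sigma\|_1=1$. Also, $\int\sigma=0$.

*Step 2: two tasks.* Fix a smooth probability density $\omega$ supported on a closed interval $I\subset(1/M,1/d)$. For $t\in I$, the label $(t,\dots,t,1-dt)$ lies in the relative interior of $\mathcal Y$, and its last entry is strictly the smallest. For small $h>0$, define
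$$\delta(\mathbf y')=\int\omega(t)\,h^{-d}\sigma\Big(\frac{\mathbf y'-t\mathbf 1}h\Big)dt.$$
Define the probability density $\bar\delta\ge|\delta|$ in the same way, with $|\sigma|$ in place of $\sigma$.

Let $r$ range over $\{h,2h,4h,\dots\}\cap(0,Mb/2]$. Let $\pi_r$ be the uniform density on the tube
$$\mathcal T_r=\{\mathbf y':\|\mathbf y'-t\mathbf 1\|_\infty\le h+3\varepsilon r\text{ for some }t\in I\}.$$
The constant $\varepsilon\in(0,1)$ is chosen so that, for small $h$, all tubes consist of valid labels. The volume of $\mathcal T_r$ is at most $Cr^{d-1}$. Put
$$\zeta=(M-2)(\gamma-1),\qquad W=\sum_r(h/r)^{\zeta/2},\qquad w_r=(h/r)^{\zeta/2}/W.$$

The two label laws have densities
$$\pi_\pm=\tfrac12\Big(\sum_rw_r\pi_r+\bar\delta\pm\delta\Big).$$
On the support of $\delta$, the maximum is attained among the first $d$ entries. The two BERs therefore differ by exactly $|\beta|h$. Write $p_\pm=\mathcal K\pi_\pm$ and $\Delta=p_+-p_-=\mathcal K\delta$. We compare $p_+$ and $p_-$ on each shell $\mathcal S_r=\{r\le\varrho<2r\}$.

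*Step 3: a lower bound on the densities.* Suppose that $\mathbf x\in\mathcal S_r$ and $\Delta(\mathbf x)\ne0$. Then $\mathbf x=\mathbf y+\mathbf z$, with $\mathbf y'$ in the support of $\delta$ and $\mathbf z\in[0,b]^M$. Since $\varrho(\mathbf x)<2r$, all entries of $\mathbf z$ are within $2r$ of the same endpoint of $[0,b]$.

Let $\mathbf z^*=(1-\varepsilon)\mathbf z+\varepsilon(S(\mathbf x)/M)\mathbf 1$. It has the same sum as $\mathbf z$, and $\|\mathbf z^*-\mathbf z\|_\infty\le2\varepsilon r$. Its entries are at distance at least $\varepsilon r/M$ from both endpoints.

Consider the vectors $\tilde{\mathbf z}$ with this same sum and with $\|\tilde{\mathbf z}-\mathbf z^*\|_\infty\le\varepsilon r/(2M)$. They form a set of $d$-dimensional volume at least $cr^d$. For each of them, $(\mathbf x-\tilde{\mathbf z})'\in\mathcal T_r$, and $\prod_jf(\tilde z_j)\ge cr^{M(\gamma-1)}$ by Definition 1. Therefore
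$$p_+(\mathbf x)+p_-(\mathbf x)\ge w_r\mathcal K\pi_r(\mathbf x)\ge c\,w_r\,r^{M(\gamma-1)+1}.\tag{9}$$

*Step 4: an upper bound on the difference.* The function $z^\gamma L(z)$ grows at most polynomially in the right half-plane, and it is bounded on the imaginary axis. By the Phragmén–Lindelöf principle,
$$|L(z)|\le C|z|^{-\gamma}\qquad\text{for }\operatorname{Re}z\ge0.\tag{10}$$

Fix $\lambda>0$. Since $S(\mathbf x)=\sum_j(x_j-y_j)$ for every $\mathbf y\in\mathcal Y$, the Fourier transform of $e^{-\lambda S}\Delta$ at $\boldsymbol\xi\in\mathbb R^M$ has modulus
$$\Big|\hat\omega\Big(\sum_j\eta_j\Big)\Big|\,|V(h\boldsymbol\eta)|^m\,|\hat\Phi(h\boldsymbol\eta)|\prod_{j=1}^M|L(\lambda-\mathrm i\xi_j)|,\qquad\eta_j=\xi_j-\xi_M.\tag{11}$$
Note that $|V(\boldsymbol\eta)|=\prod_{i<j\le M}|\xi_i-\xi_j|$.

Let $j$ be an index minimizing $|\xi_j|$. Then $|\xi_i|\ge|\xi_i-\xi_j|/2$ for all $i$, so (10) gives
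$$\prod_{i\ne j}|L(\lambda-\mathrm i\xi_i)|\le Ch^{d\gamma}\prod_{i\ne j}|h(\xi_i-\xi_j)|^{-\gamma}.$$
The factor $|V(h\boldsymbol\eta)|^m$ cancels these singularities because $m\ge\gamma$, and $\hat\Phi$ decays faster than any power. Thus (11) is at most
$$Ch^{d\gamma}\,\Big|\hat\omega\Big(\sum_i\eta_i\Big)\Big|\,(1+h\|\boldsymbol\eta\|)^{-d}\,|\lambda-\mathrm i\xi_j|^{-\gamma}.$$

Square this bound, integrate in the variables $(\boldsymbol\eta,\xi_j)$, and sum over $j$. The integral in $\boldsymbol\eta$ is at most $Ch^{1-d}$, and the integral in $\xi_j$ equals $C\lambda^{1-2\gamma}$. Since $2d\gamma+1-d=M\gamma+\zeta$, Plancherel's theorem gives
$$\int e^{-2\lambda S}\Delta^2\le Ch^{M\gamma+\zeta}\lambda^{1-2\gamma}.$$
The same argument, using the Laplace transform of $b-Z$, gives this bound with $Mb-S$ in place of $S$. Taking $\lambda=1/r$ in both, we obtain
$$\int_{\mathcal S_r}\Delta^2\le Ch^{M\gamma+\zeta}r^{2\gamma-1}.\tag{12}$$

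*Step 5: testing.* By (10), $\Pr(S<h)\le eL(1/h)^M\le Ch^{M\gamma}$, and the same holds for $Mb-S$. So $\{\varrho<h\}$ has probability at most $Ch^{M\gamma}$ under both laws. The shells cover the rest of the support.

By (9) and (12), the squared Hellinger distance satisfies
$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{\Delta^2}{p_++p_-}\le Ch^{M\gamma}\Big(1+\sum_r\frac{(h/r)^\zeta}{w_r}\Big)\le Ch^{M\gamma}W^2.$$
If $\gamma>1$, then $\zeta>0$ and $W\le C$. If $\gamma=1$, then $W\le C\ln(1/h)$. In both cases, taking $h$ to be a small constant multiple of $r_n$ makes the last bound at most $1/(16n)$.

The total variation distance between the laws of the two datasets is then at most $1/4$. By Le Cam's two-point argument, any estimator errs by at least $|\beta|h/2$ with probability at least $3/8$ on one of the two tasks.

*Step 6: observed features.* Let the feature be uniform on $4n^2$ points. Draw the soft labels of these points independently from $\pi_+$, or independently from $\pi_-$. Some feature repeats in the dataset with probability at most $1/8$. Given distinct features, the noisy labels are i.i.d. with density $p_+$ or $p_-$. The two mixture laws of the data are therefore within $3/8$ in total variation.

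The BER of the random task has variance at most $1/(4n^2)$, so it is within $|\beta|h/4$ of its mean with probability $1-o(1)$. Hence, under one of the two mixtures, any estimator errs by at least $|\beta|h/4$ with probability at least $5/16-o(1)$. For large $n$, this probability is then at least $1/4$ for some fixed task. $\square$

### B.6 Proof of Proposition 2

*Proof.* Repeat Step 1 of Appendix B.5 in dimension $M$, with $V(\boldsymbol\xi)=\prod_j\xi_j$. Define $\delta$ and $\bar\delta$ on $\mathbb R^M$ as in Step 2, with $I\subset(0,1)$. Let $\pi$ be the uniform density on $[0,1]^M$, and take $\pi_\pm=(\pi+\bar\delta\pm\delta)/2$. The two values of $\mathbb E[\max_jY_j]$ differ by $|\beta|h$.

The difference $\Delta=\delta*f^{\otimes M}$ of the noisy densities satisfies
$$|\hat\Delta(\boldsymbol\xi)|\le Ch^{M\gamma}\Big|\hat\omega\Big(\sum_j\xi_j\Big)\Big|(1+h\|\boldsymbol\xi\|)^{-M}.$$
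Hence $\int\Delta^2\le Ch^{M(2\gamma-1)+1}$.

The support of $\delta$ stays a fixed distance from the boundary of the cube. By Definition 1, $\pi*f^{\otimes M}\ge c$ on the support of $\Delta$. The squared Hellinger distance is therefore at most $Ch^{M(2\gamma-1)+1}$. The two-point argument with $h=cn^{-1/(M(2\gamma-1)+1)}$ gives the claim. $\square$
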